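# A short proof of exponential convergence for the merged genetic algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of Park's theorem that, on monotonic functions, the ideal merged genetic algorithm approaches the optimal distribution at an exponential rate. We compare a random sample with the same sample after one coordinate has been set to its best value. Averaging this comparison shows that the total probability of the nonoptimal values of that coordinate shrinks by a fixed factor in each generation, and the largest of these totals is exactly the distance to the optimum. No continuity argument, induction over the alphabet, or change of variables is needed. The proof gives an explicit rate and removes the transient period from the original statement.

## 1 Introduction

This paper concerns a lower bound, due to Park [7], on what a genetic algorithm can optimize. Park introduced the merged genetic algorithm (m-GA), whose state is a product measure $p(t)$ on the strings of length $n$ over an alphabet of size $m$. His main result [7, Theorem 2] is that, for a monotonic fitness function and a fully supported $p(0)$, there are constants $0<c<1$ and $K>0$ such that

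$$\|p^*-p(t+1)\|<(1-c)\,\|p^*-p(t)\|\qquad\text{for all } t>(m-2)K.$$

Here $p^*$ is the point mass at the optimum and $\|\cdot\|$ is the sup-norm. We prove this inequality in a few lines, for all $t\ge 0$.

The work needed depends on which quantity one chooses to follow:

1. *Individual probabilities.* This is the route of [7]. Its obstacle is that a mediocre value gains probability as long as worse values are common. The values are therefore eliminated one at a time, starting from the worst, each with its own waiting time and rate. The argument takes a continuity proposition and four lemmas, and the waiting times add up to the transient $(m-2)K$.

2. *Ratios of probabilities.* This is the standard method for eliminating dominated strategies in evolutionary games [1, 2, 6]; see [8] for a survey. In our setting it shows quickly that the ratio of each nonoptimal probability to the optimal one decays geometrically, so that $\|p^*-p(t)\|\le C\rho^t$ with $\rho<1$. Such a bound does not yet compare successive distances. For that, one must also sum the one-step inequalities over the alphabet, convert odds back into probabilities, and control the factor greater than 1 that the conversion introduces.

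3. *Total nonoptimal probability.* This is the route taken here. Probability passing from bad values to mediocre ones leaves the total unchanged, so the obstacle in 1 does not arise. The total is also the quantity that the norm measures, so the extra steps in 2 are not needed.

The closest precedent for our argument is in [7] itself. An inequality of the same form as our Lemma 1 appears there as Proposition 2, where it describes the growth of the optimal probability up to $1/2$. It plays no part in the proof of the main theorem there. Our contribution is the observation that this one inequality yields the whole theorem, together with a one-line derivation of it. No result of [7], or of any other paper, is assumed.

Section 2 relates the dynamics to earlier work. Section 3 defines the algorithm and fixes the hypotheses, and Section 4 contains the proof. We close with some comments on its scope.

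## 2 Background

The ideal behavior of a genetic algorithm is its behavior in the limit of unbounded population size. In this limit a population is a probability measure $p$, and reproduction with fitness function $f$ replaces $p(x)$ by $f(x)p(x)/\mathbb E f$. The m-GA performs this step and then replaces the resulting measure by the product of its marginals.

The same map is known under several names. In evolutionary computation it is the univariate marginal distribution algorithm with proportionate selection [5]. In game theory it is the discrete replicator dynamics, or a multiplicative weights rule, for a game in which each coordinate is a player and all players receive the payoff $f$ [4, 8]. Monotonicity of $f$ gives each player a strictly dominant strategy.

Expressing the gain of a frequency $q$ as a multiple of $q(1-q)$, as we do below, is classical in population genetics [9]. Studying one marginal at a time is also familiar. Höhfeld and Rudolph [3] prove convergence of each component of the related PBIL algorithm when one value of the corresponding bit is consistently better than the other.

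## 3 The merged genetic algorithm

Let $X=\{1,\dots,m\}$ with $m\ge2$, and let $f:X^n\to[0,\infty)$ be the fitness function.¹ For $x\in X^n$, write $x^{i\to j}$ for the string obtained by overwriting the $i$th coordinate of $x$ with $j$.

**Definition 1** *The function $f$ is monotonic if each coordinate $i$ has a total order $\prec_i$ on $X$ such that $f(x^{i\to a})<f(x^{i\to b})$ for all $x\in X^n$ whenever $a\prec_i b$.*

Let $u_i$ be the greatest element under $\prec_i$. Then $u=(u_1,\dots,u_n)$ is the unique maximizer of $f$, and $p^*$ denotes the point mass at $u$.

A state of the m-GA is a product measure $p$ on $X^n$, with marginals $p_{ij}=\Pr\{x_i=j\}$. In each generation the algorithm draws $N$ strings from $p$. The new value of $p_{ij}$ is the share of their total fitness that comes from strings with $x_i=j$. Letting $N\to\infty$ gives the equation of motion

$$p_{ij}(t+1)=\frac{\mathbb E\,[f(x)\mathbf 1\{x_i=j\}]}{\mathbb E f(x)}=p_{ij}(t)\,\frac{\mathbb E f(x^{i\to j})}{\mathbb E f(x)},\qquad x\sim p(t), \tag{1}$$

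where the second equality holds because the coordinates are independent. This is equation (1) of [7], with its sums written as expectations.

Suppose that $f$ is monotonic and that $p(0)$ is fully supported, meaning that every $p_{ij}(0)$ is positive. If some string has positive fitness and positive probability, then (1) is defined, and its first form shows that the string still has positive probability one step later. Applied to $u$, this shows that $p(t)$ is defined for all $t$. Applied to any other string of positive fitness,² it shows that $p(t)\ne p^*$ for all $t$.

> ¹ A sign condition is implicit in [7], where fitness values serve as probability weights. One is necessary, since (1) is unchanged when $f$ is replaced by $-f$. We allow the value 0 so as to include MAX-SUM.
>
> ² A monotonic function has a unique minimizer, so such a string exists unless $n=1$, $m=2$ and $\min f=0$. In that case $p(1)=p^*$, and the strict inequality of the theorem, here as in [7], would read $0<0$. We set this trivial case aside.

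## 4 Analysis of convergence

Write $q_i(t)=p_{iu_i}(t)$, and define

$$\delta=\min\{f(x^{i\to u_i})-f(x)\;:\;1\le i\le n,\ x\in X^n,\ x_i\neq u_i\},\qquad \gamma=\frac{\delta}{f(u)}.$$

Thus $\delta$ is the least gain from correcting one wrong coordinate. For monotonic $f$ it is the minimum of finitely many numbers in $(0,f(u)]$, so $0<\gamma\le1$.

**Lemma 1** *If $f$ is monotonic and $p(0)$ is fully supported, then for all $i$ and all $t\ge0$,*

$$q_i(t+1)-q_i(t)\ \ge\ \gamma\,q_i(t)\,(1-q_i(t)).$$

**Proof** Draw $x$ from $p(t)$. With probability $1-q_i(t)$ its $i$th coordinate is wrong, and correcting it gains at least $\delta$. Otherwise the correction changes nothing. Since $\mathbb E f(x)\le f(u)$, equation (1) gives

$$q_i(t+1)-q_i(t)=q_i(t)\,\frac{\mathbb E\,[f(x^{i\to u_i})-f(x)]}{\mathbb E f(x)}\ \ge\ q_i(t)\,\frac{\delta\,(1-q_i(t))}{f(u)}.\qquad\square$$

The main theorem follows by reading the lemma as a statement about $1-q_i$. As in [7], the norm is $\|p^*-p\|=\max_{i,j}|p^*_{ij}-p_{ij}|$.

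**Theorem 1** *Suppose that $f$ is monotonic and $p(0)$ is fully supported. Put $\alpha=\min_i q_i(0)$ and take any $c$ with $0<c<\gamma\alpha$. Then*

$$\|p^*-p(t+1)\|<(1-c)\,\|p^*-p(t)\|\qquad\text{for all }t\ge0.$$

**Proof** By Lemma 1, each $q_i$ is nondecreasing, so $q_i(t)\ge\alpha$. Rearranging the lemma then gives

$$1-q_i(t+1)\ \le\ (1-\gamma q_i(t))\,(1-q_i(t))\ \le\ (1-\gamma\alpha)\,(1-q_i(t)). \tag{2}$$

The probabilities $p_{ij}(t)$ with $j\ne u_i$ sum to $1-q_i(t)$, so $\|p^*-p(t)\|=\max_i\,(1-q_i(t))$. Taking the maximum over $i$ in (2) proves the claim. The inequality is strict because $c<\gamma\alpha$ and $p(t)\neq p^*$. $\square$

Since $0<\gamma\alpha\le 1$, this is Theorem 2 of [7], with any $K>0$. The convergence $p(t)\to p^*$, which is Theorem 1 of [7], is an immediate consequence.

For example, take the MAX-SUM function $x_1+\dots+x_n$ on $\{0,1\}^n$, started from the uniform measure. Then $\gamma=1/n$ and $\alpha=1/2$, so (2) gives the factor $1-1/(2n)$. In this case all the $q_i$ are equal, and (1) reduces to $q(t+1)=(1+(n-1)q(t))/n$. The exact factor is therefore $1-1/n$, and our constant is within a factor of two of the true one.

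One may prefer to take the sup-norm over strings rather than over marginals. The same conclusion holds for that reading.

**Corollary 1** *Under the same hypotheses, let $Q(t)=\prod_i q_i(t)$. The inequality of Theorem 1 holds for the norm $\max_{x\in X^n}|p^*(x)-p(x)|$, with any $0<c<\gamma Q(0)$.*

**Proof** The strings other than $u$ have total probability $1-Q(t)$, so this is the distance from $p(t)$ to $p^*$. By Lemma 1 and the union bound $\sum_i(1-q_i)\ge1-Q$,

$$\frac{Q(t+1)}{Q(t)}\ \ge\ \prod_i\bigl(1+\gamma(1-q_i(t))\bigr)\ \ge\ 1+\gamma\sum_i(1-q_i(t))\ \ge\ 1+\gamma\,(1-Q(t)).$$

So $Q$ also satisfies the inequality of Lemma 1, and (2) holds with $Q$ in place of $q_i$ and $Q(0)$ in place of $\alpha$. Strictness follows as before. $\square$

## 5 Conclusion

We have derived the exponential convergence of the ideal m-GA from one fact: correcting a wrong coordinate gains at least $\delta$. Three comments on scope are in order. First, the proof never compares two nonoptimal values, so (2) holds whenever each coordinate has one value that is strictly best in every context. The ranking of the other values may depend on the rest of the string. Second, the transient in [7] is real for individual probabilities, although it is absent from the norm. With $n=1$, fitness values $(1,2,3)$ and $p(0)=(0.8,0.1,0.1)$, the middle probability first rises to $2/13$. Third, like the theorem it proves, the argument concerns unbounded populations. Bounding the sampling error for finite $N$ is a separate problem that we have not addressed.
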